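\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
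\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hyp}{Hypotheses}

\title{A Generation Theorem for Differential Inclusions \\ in Wasserstein Spaces over $\R^d$, $d \geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse to the Filippov theorem in Wasserstein spaces. Let $d \geq 2$ and $1<p<\infty$. Consider a family of curves in $\Pcal_p(\R^d)$ which can be started anywhere, restricted and concatenated, whose speed is bounded on bounded sets, and whose reachable sets after time $t$ are $e^{Lt}$-Lipschitz in the initial measure. No equation is assumed. We show that its closure is the solution set of a convex continuity inclusion, induced by an essentially unique law-invariant multifunction on $L^p$ which is one-sided $L$-Lipschitz. This correspondence is a bijection. In particular, every such system is the mean-field limit of $N$-agent differential inclusions, and its admissible fields are all one-sided $L$-Lipschitz in space exactly when it cannot split atoms. For $p=1$, $d\geq2$ and finite speed of propagation, we prove that deterministic flows of compactly supported measures obeying the same estimate transport mass by Lipschitz maps, whereas the mean-field limit can fail for set-valued systems. Both representation theorems are false when $d=1$.
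\end{abstract}

{\footnotesize \textbf{MSC2020 Subject Classification:} 34A60, 34G25, 47H20, 49Q22, 49N80}

\section{Introduction}

Crowds, flocks and fleets of vehicles are usually described at two scales. At the microscopic one, $N$ agents follow differential equations which are coupled through their empirical measure. At the macroscopic one, a probability measure solves a \emph{non-local continuity equation}
\begin{equation}\label{eq:CE}
\partial_t \mu(t) + \Div\big(v(t,\mu(t))\mu(t)\big) = 0 .
\end{equation}
The two descriptions are tied together by a stability estimate in Wasserstein distance, which goes back to Dobrushin \cite{Dob}. When the agents are controlled, each initial measure gives rise to many trajectories, and \eqref{eq:CE} must be replaced by a differential inclusion.

At least three such notions are in use. In \cite{CMNP,JMQ}, the velocity is subject to a constraint at each point of $\R^d$. In \cite{PicMDI}, which builds on \cite{PicMDE}, the right-hand side is a set of measures on the tangent bundle. Bonnet and Frankowska \cite{BF} argue from the geometry of Wasserstein spaces that the vector field should be selected as a whole. They study the \emph{continuity inclusion}
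\begin{equation}\label{eq:CI}
\partial_t \mu(t) \in -\Div\big(V(t,\mu(t))\mu(t)\big),
\end{equation}
where $V(t,\mu)$ is a set of uniformly locally Lipschitz fields with Lipschitz dependence on $\mu$, and they prove Filippov, relaxation and compactness theorems for it (see also \cite{BF2}). In each of these works an equation is chosen first, and its properties are derived afterwards. This leaves open which choice is the right one, whether other well-behaved control systems on measures remain to be found, and how much of the Cauchy--Lipschitz structure is necessary.

\bigskip

We approach these questions from the other end. We take an arbitrary family of curves in $\Pcal_p(\R^d)$ which can be started anywhere, restricted and concatenated, and whose speed is bounded on bounded sets. We only ask that its reachable sets obey Filippov's estimate on initial data,
\begin{equation}\label{eq:Fil}
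d_H\big(\Rcal_{s,t}(\mu),\Rcal_{s,t}(\nu)\big) \leq e^{L(t-s)} W_p(\mu,\nu),
\end{equation}
where $d_H$ is the Hausdorff distance induced by $W_p$. We call such a family a \emph{stable system}.

Our main result, Theorem \ref{thm:Gen}, classifies stable systems when $d \geq 2$ and $1<p<\infty$. The closure of each of them is the solution set of an inclusion \eqref{eq:CI} with convex sets $V(t,\mu)\subset L^p(\R^d,\R^d;\mu)$. These sets come from an essentially unique law-invariant, one-sided $L$-Lipschitz multifunction on a space of random variables. Conversely, every such multifunction generates a stable system (Theorem \ref{thm:Fil}). Thus the form of \eqref{eq:CI} is forced by stability. For this range of $d$ and $p$, the classification has three further consequences.
\begin{itemize}
\item Although \eqref{eq:Fil} only involves optimal couplings, it implies the full Filippov theorem along \emph{every} coupling.
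\item Every stable system is the mean-field limit of $N$-agent inclusions, whose solutions are exact trajectories of its closure, and the associated value functions converge (Corollary \ref{cor:Value}).
\item The admissible fields are all one-sided $L$-Lipschitz in space if and only if atoms cannot split (Theorem \ref{thm:Split}). This identifies what separates the inclusions of \cite{BF} from those of \cite{CMNP,JMQ}.
\end{itemize}

The restriction on the dimension is essential. On the line, adding $t\omega$ to the quantile function $\omega \mapsto Q_\mu(\omega)$ defines a semigroup which preserves every $W_p$, has bounded speed, and spreads Dirac masses. It has no $N$-agent trajectory at all. In higher dimension, one has to rule out such forced splitting while allowing optional splitting. One also has to recover the divergence-free part of the velocities, which no single curve of measures determines.

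The distance $W_1$ is the one used by Dobrushin, and the one in which the main proofs of \cite{BF} are written. It behaves differently, because the norm of $L^1$ is not smooth. By a separate argument we prove that if $d\geq2$, every \emph{deterministic} flow of compactly supported measures with finite speed of propagation which satisfies \eqref{eq:Fil} for $p=1$ transports mass by Lipschitz maps (Theorem \ref{thm:W1}). The finite-speed spreading of a Dirac mass exhibited on the line in \cite{PicMDE} is therefore impossible for such flows. In contrast, we construct a set-valued system with finite speed of propagation which is stable for $W_1$ and is not the limit of its finitely supported trajectories (Proposition \ref{prop:Counter}). We do not classify set-valued systems for $p=1$, and we do not treat estimates in which the exponential in \eqref{eq:Fil} carries a prefactor larger than one.

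\bigskip

Recovering a differential inclusion from its reachable sets is a classical theme in $\R^d$ \cite{Rox,Wol}, as is the generation of contraction semigroups in Hilbert spaces \cite{Kom}. Filippov's theorem for one-sided Lipschitz inclusions is due to Donchev and Farkhi \cite{DF}, and Section \ref{sub:Fil} adapts their method. Mean-field limits for specific control systems are proved for instance in \cite{CLOS}.

The work closest to ours is that of Cavagnari, Savar\'e and Sodini \cite{CSS1,CSS2}. For $p=2$, they show that a probability vector field which is dissipative along optimal plans is dissipative along all plans, provided for example that it is deterministic and demicontinuous. They also relate such fields to law-invariant operators on $L^2$. We borrow two ideas from \cite{CSS2}: in dimension at least two, a generic straight motion of finitely many atoms is piecewise optimal, and law-invariant convex sets of velocities are stable under conditional expectation. Their theory starts from a given vector field and produces one trajectory from each initial measure. Here no field is given, the dynamics are set-valued and depend on time, and $p$ need not be $2$.

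\bigskip

Section \ref{sec:Prelim} collects the tools we need. Section \ref{sec:Main} contains the classification for $1<p<\infty$ and its consequences, and Section \ref{sec:W1} deals with $p=1$. Four auxiliary statements are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:Prelim}

We fix $T>0$ and $L \geq 0$. Except in Section \ref{sec:W1}, we let $p \in (1,\infty)$ and denote by $q$ its conjugate exponent.

\subsection{Optimal transport and random variables}

We follow \cite{AGS} for the spaces $(\Pcal_p(\R^d),W_p)$ and the sets of transport plans $\Gamma(\mu,\nu)$. The letters $\phi,\psi$ denote elements of $C_c^\infty(\R^d)$, and $\mu[\phi] := \int \phi \,d\mu$.

Let $\Omega = [0,1]$ carry the Lebesgue measure $\Prob$. Set $E := L^p(\Omega,\R^d)$ and $E' := L^q(\Omega,\R^d)$. Both norms are written $\|\cdot\|$, and $\langle P,X\rangle := \E[P\cdot X]$. A pair $(X,Y) \in E^2$ is \emph{optimal} if $\|X-Y\| = W_p(\Law X,\Law Y)$.

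Every probability measure on a Polish space is the law of a random variable on $\Omega$. Borel families of laws can be realised in a Borel way, and $W_p$-convergent sequences can be realised by sequences converging in $L^p$. If two random vectors $A,A'$ have the same law and $\eps>0$, there is a measure-preserving isomorphism $\vartheta$ of $\Omega$ with $|A\circ\vartheta - A'| \leq \eps$ almost surely \cite[Lemma 5.23]{CD}. Consequently,
\begin{equation}\label{eq:Open}
\inf\big\{\|X-Y\| : \Law Y = \nu\big\} = W_p(\Law X,\nu) \qquad \text{for all } X \in E,\ \nu \in \Pcal_p(\R^d).
\end{equation}

Given a finite $\sigma$-algebra $\Gcal$, let $E_\Gcal$ be the space of $\Gcal$-measurable elements of $E$, and let $\Pi_\Gcal := \E[\,\cdot\,|\Gcal]$. For the partition of $\Omega$ into $N$ equal intervals, we write $E_N \simeq (\R^d)^N$ and $\Pi_N$. The laws of the elements of $E_N$ are the \emph{empirical measures}. By Birkhoff's theorem, the distance between two of them with the same $N$ is attained by a permutation. Moreover, $\Pi_N \to \Id$ uniformly on compact subsets of $E$.

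The spaces $E$ and $E'$ are uniformly convex and uniformly smooth. The Fr\'echet derivative of the norm of $E$ at $Z\neq0$ is
\[ j(Z) := |Z|^{p-2}Z / \|Z\|^{p-1}, \]
and $j$ is a homeomorphism between the unit spheres of $E$ and $E'$. The derivative $J(Z) := \|Z\| j(Z)$ of $\frac12\|\cdot\|^2$ is uniformly continuous on bounded sets. By Taylor's formula,
\begin{equation}\label{eq:Taylor}
\big| \E[\phi(X+Z)-\phi(X)] - \langle \nabla\phi(X),Z\rangle \big| \leq C_\phi \|Z\|^{\min\{p,2\}} \qquad \text{for all } X,Z \in E .
\end{equation}

\begin{lem}[Interior points of geodesics]\label{lem:Geo}
Let $(X,Y)$ be an optimal pair with $X\neq Y$, set $X_\theta := (1-\theta)X+\theta Y$, and let $\theta \in (0,1)$. For every $\theta' \in [0,1]$, the law of $(X_\theta,X_{\theta'})$ is the only optimal plan between its marginals. Moreover, $j(Y-X)$ lies in the closure in $E'$ of $\{\nabla\phi(X_\theta) : \phi \in C_c^\infty(\R^d)\}$.
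\end{lem}

This lemma is essentially contained in \cite{AGS}. We give the argument in Appendix \ref{app}.

\subsection{Continuity equations}

Continuity equations are understood in the sense of distributions. We use the superposition principle \cite[Theorem 8.2.1]{AGS} in the following form.

\begin{thm}[Superposition principle]\label{thm:Sup}
Let $\mu(\cdot) \in C^0([s,T],\Pcal_p(\R^d))$ solve $\partial_t\mu + \Div(v\mu)=0$, where $v$ is Borel and $\int_s^T\!\int |v|^p d\mu(t)dt<\infty$. Then there is an absolutely continuous curve $X:[s,T]\to E$ such that $\Law X(t) = \mu(t)$ for all $t$, and $\dot X(t) = v(t,X(t))$ for almost every $t$. In particular, for almost every $t$,
\begin{equation}\label{eq:Tangent}
W_p\big(\mu(t+h),(\Id+hv(t))_\#\mu(t)\big) = o(|h|) \qquad \text{as } h\to0 .
\end{equation}
\end{thm}

Every Lipschitz curve in $\Pcal_p(\R^d)$ solves such an equation \cite[Theorem 8.3.1]{AGS}.

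\subsection{Tools from set-valued analysis}

A sublinear function on $E'$ which is bounded by $M\|\cdot\|$ is $M$-Lipschitz. It is the support function of a unique non-empty closed convex subset of the ball of radius $M$ in $E$, and this set is weakly compact. We also need the following existence result, see \cite[Theorem 5.2]{Dei}.

\begin{thm}[Upper semicontinuous inclusions]\label{thm:Exist}
Let $B$ be a closed ball in a finite-dimensional normed space. Let $G$ be a bounded multifunction from $[s,T]\times B$ into that space, with non-empty compact convex values, which is Lebesgue measurable in $t$ and has a closed graph in $x$. From every interior point of $B$ starts a solution of $\dot x \in G(t,x)$, defined until time $T$ or until it reaches $\partial B$.
\end{thm}

\section{Stable Systems and Continuity Inclusions}\label{sec:Main}

In this section, we define stable systems and their generators, and prove that these are two descriptions of the same object.

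\subsection{Definition of stable systems and of their generators}

Let $\Scal = (\Scal_s)_{s\in[0,T]}$ be a family of sets $\Scal_s \subset C^0([s,T],\Pcal_p(\R^d))$. Its \emph{reachable sets} are
\[ \Rcal_{s,t}(\mu) := \{\sigma(t) : \sigma \in \Scal_s,\ \sigma(s)=\mu\}. \]
We call $\Scal$ a \emph{stable system} if it satisfies the hypotheses below. We call it \emph{closed} if each $\Scal_s$ is closed under uniform convergence.

\begin{hyp}[\textbf{S}]\hfill
\begin{enumerate}
\item[$(i)$] For all $s$ and $\mu \in \Pcal_p(\R^d)$, some $\sigma\in\Scal_s$ satisfies $\sigma(s)=\mu$.
\item[$(ii)$] If $\sigma\in\Scal_s$ and $t \geq s$, then $\sigma|_{[t,T]} \in \Scal_t$. If also $\sigma'\in\Scal_t$ and $\sigma'(t)=\sigma(t)$, then $\sigma|_{[s,t]}$ followed by $\sigma'$ belongs to $\Scal_s$.
\item[$(iii)$] For every $R>0$ there is $M_R>0$ such that, for all $s$, each $\sigma\in\Scal_s$ with $W_p(\sigma(s),\delta_0)\leq R$ is $M_R$-Lipschitz.
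\item[$(iv)$] The estimate \eqref{eq:Fil} holds for all $s\leq t$ and $\mu,\nu \in \Pcal_p(\R^d)$.
\end{enumerate}
\end{hyp}

By $(ii)$, the set $\Rcal_{s,t}(\mu)$ is the union of the sets $\Rcal_{s',t}(\mu')$ over $\mu'\in\Rcal_{s,s'}(\mu)$ whenever $s\leq s'\leq t$. Together with $(iii)$ and $(iv)$, this shows that $\Rcal_{s,t}(\mu)$ is $d_H$-continuous in $(s,t,\mu)$.

Next, let $F:[0,T]\times E\rightrightarrows E$ have non-empty closed convex values, and let
\[ H(t,X,P) := \sup\{\langle P,Z\rangle : Z\in F(t,X)\} \]
be its \emph{Hamiltonian}. We call $F$ a \emph{generator} if the following holds.

\begin{hyp}[\textbf{F}]\hfill
\begin{enumerate}
\item[$(i)$] $F$ is bounded on bounded subsets of $[0,T]\times E$.
\item[$(ii)$] $H$ is Borel. For each $t$, it is upper semicontinuous in $(X,P)\in E\times E'$ and depends only on the joint law of $(X,P)$.
\item[$(iii)$] $F$ is one-sided $L$-Lipschitz: for all $t$ and $X\neq Y$,
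\[ H\big(t,X,j(X-Y)\big) \leq H\big(t,Y,j(X-Y)\big) + L\|X-Y\| . \]
\end{enumerate}
\end{hyp}

The pair $(X,Y)$ in $(iii)$ is not required to be optimal. For $\mu = \Law X$ and $\xi \in L^q(\R^d,\R^d;\mu)$, we set
\[ \Hcal(t,\mu,\xi) := H(t,X,\xi(X)), \qquad V(t,\mu) := \big\{v\in L^p(\R^d,\R^d;\mu) : v(X)\in F(t,X)\big\}. \]
The next lemma shows that $V(t,\mu)$ is non-empty and independent of the choice of $X$.

\begin{lem}[Conditional expectations]\label{lem:Jensen}
Let $F$ be a generator, and let $X$ be measurable for the $\sigma$-algebra $\Gcal$ generated by some random vector. Then $\E[Z|\Gcal]\in F(t,X)$ for every $Z\in F(t,X)$. Moreover, $v \in V(t,\mu)$ if and only if $\int v\cdot\xi\,d\mu \leq \Hcal(t,\mu,\xi)$ for all $\xi \in L^q(\R^d,\R^d;\mu)$.
\end{lem}

\begin{Def}[Solutions]
We denote by $\Sol_s(F)$ the set of solutions of \eqref{eq:CI} on $[s,T]$. These are the curves $\mu(\cdot)\in C^0([s,T],\Pcal_p(\R^d))$ which solve $\partial_t\mu+\Div(v\mu)=0$ for a Borel field such that $v(t)\in V(t,\mu(t))$ for almost every $t$.

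A \textnormal{Lagrangian solution} is a Lipschitz curve $X:[s,T]\to E$ with $\dot X(t)\in F(t,X(t))$ for almost every $t$. It is an \textnormal{$N$-agent solution} if it takes its values in $E_N$.
\end{Def}

\begin{prop}[Equivalent formulations]\label{prop:Equiv}
Let $F$ be a generator and $\mu(\cdot)\in C^0([s,T],\Pcal_p(\R^d))$. The following are equivalent.
\begin{enumerate}
\item[\textnormal{(a)}] $\mu(\cdot)\in\Sol_s(F)$.
\item[\textnormal{(b)}] $\mu(\cdot)$ is the law of a Lagrangian solution.
\item[\textnormal{(c)}] $\mu(t')[\phi]-\mu(t)[\phi] \leq \int_t^{t'}\Hcal(\tau,\mu(\tau),\nabla\phi)\,d\tau$ for all $\phi$ and all $s\leq t\leq t'\leq T$.
\end{enumerate}
\end{prop}

Lemma \ref{lem:Jensen} and Proposition \ref{prop:Equiv} are proved in Appendix \ref{app}.

\begin{rmk}[Examples]
Let $V_0(t,\mu)$ be closed convex sets of fields satisfying the hypotheses \textnormal{(DI)} of \cite{BF} on $\Pcal_p(\R^d)$ with global constants. Let $G_0(t,\mu,x)\subset\R^d$ be non-empty, compact, convex and uniformly bounded, measurable in $t$ and uniformly Lipschitz in $(\mu,x)$, in the spirit of \cite{JMQ}. Then
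\[ \{v(X) : v\in V_0(t,\Law X)\} \qquad\text{and}\qquad \{Z\in E : Z\in G_0(t,\Law X,X) \text{ a.s.}\} \]
are Lipschitz in $X$ for the Hausdorff distance. After a change on a null set of times, both define generators.
\end{rmk}

\begin{rmk}[Integrable coefficients]
Suppose that $L$ and $M_R$ in \textbf{\textup{(S)}} are replaced by integrable functions $l(\cdot)$ and $m_R(\cdot)$, as in \cite{BF}. The change of time with derivative $1+l+\sum_{R\in\mathbb N}2^{-R}m_R/(1+\|m_R\|_{L^1})$ reduces this case to the one above.
\end{rmk}

\subsection{Filippov Theorem and mean-field limit}\label{sub:Fil}

We first show that generators produce stable systems. This direction holds in every dimension.

\begin{thm}\label{thm:Fil}
Let $d\geq1$, $p\in(1,\infty)$, and let $F$ satisfy \textbf{\textup{(F)}}.
\begin{enumerate}
\item[\textnormal{(a)}] Let $Y:[s,T]\to E$ be absolutely continuous, with $\dist(\dot Y(t),F(t,Y(t)))\leq\eta(t)$ almost everywhere for some integrable $\eta$. For all $X^0\in E$ and $\eps>0$, there is a Lagrangian solution with $X(s)=X^0$ and
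\begin{equation}\label{eq:chi}
\|X(t)-Y(t)\| \leq \chi(t)+\eps, \qquad \chi(t) := e^{L(t-s)}\|X^0-Y(s)\| + \int_s^t e^{L(t-\tau)}\eta(\tau)\,d\tau .
\end{equation}
\item[\textnormal{(b)}] The family $(\Sol_s(F))_s$ is a closed stable system, with the same constant $L$.
\item[\textnormal{(c)}] Let $\mu(\cdot)\in\Sol_s(F)$, and let $\mu^N$ be empirical measures of $N$ points such that $W_p(\mu^N,\mu(s))\to0$. Then there are $N$-agent solutions with initial laws $\mu^N$ whose laws converge uniformly to $\mu(\cdot)$.
\end{enumerate}
\end{thm}

All three statements follow from one finite-dimensional lemma.

\begin{lem}[Tracking with finitely many agents]\label{lem:Track}
Let $Y,\eta,X^0,\eps$ be as in \textnormal{(a)}. There is $\delta\in(0,\eps]$ with the following property. If $\Gcal$ is finite and $\Pi_\Gcal$ moves $X^0$ and every $Y(t)$ by at most $\delta$, then some Lagrangian solution $X:[s,T]\to E_\Gcal$ satisfies $X(s)=\Pi_\Gcal X^0$ and \eqref{eq:chi}.
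\end{lem}

\begin{proof}
We may assume $\eps\leq1$. Let $R := \max\|Y\|+\chi(T)+2$, and let $M$ bound $F$ on the ball of radius $R$. Choose $\kappa>0$ with $e^{LT}(2+T)\kappa\leq\eps$. Then choose $\delta\leq\kappa$ such that $2M\|J(Z)-J(Z')\|\leq\kappa^2$ whenever $\|Z-Z'\|\leq\delta$ and $\|Z\|,\|Z'\|\leq2R$.

For $X\in E_\Gcal$ with $\|X\|\leq R$, let $G(t,X)$ be the set of all $Z\in F(t,X)\cap E_\Gcal$ such that
\[ \langle J(Y(t)-X),\dot Y(t)-Z\rangle \leq L\|Y(t)-X\|^2+\eta(t)\|Y(t)-X\|+\kappa^2 . \]
Outside a null set of times, \textbf{(F)}-$(iii)$ provides $Z_0\in F(t,X)$ which satisfies this inequality without the term $\kappa^2$. By Lemma \ref{lem:Jensen}, $\Pi_\Gcal Z_0\in F(t,X)$. The variable $J(\Pi_\Gcal Y(t)-X)$ is $\Gcal$-measurable, so it annihilates $Z_0-\Pi_\Gcal Z_0$. The choice of $\delta$ then gives $\Pi_\Gcal Z_0\in G(t,X)$.

By \textbf{(F)}-$(ii)$, Theorem \ref{thm:Exist} applies to $G$. Along a solution issued from $\Pi_\Gcal X^0$, the function $w := (\|Y-X\|^2+\kappa^2)^{1/2}$ satisfies
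\[ \dot w\leq Lw+\eta+\kappa, \qquad w(s)\leq\|X^0-Y(s)\|+2\kappa . \]
This yields \eqref{eq:chi}. In particular $\|X(t)\|\leq R-1$, so the solution exists up to time $T$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:Fil})]
(a) Let $\eps_k := 2^{-k}\eps/(1+e^{LT})$. Lemma \ref{lem:Track} gives a solution $X_1$ with $\|X_1(s)-X^0\|\leq\eps_1$ and $\|X_1-Y\|\leq\chi+\eps_1$. Applying it repeatedly with $Y=X_k$ and $\eta=0$, we obtain solutions such that
\[ \|X_{k+1}(s)-X^0\|\leq\eps_{k+1}, \qquad \sup_t\|X_{k+1}(t)-X_k(t)\|\leq e^{LT}\eps_k+\eps_{k+1}. \]
They are equi-Lipschitz, and converge uniformly to a curve $X$ which starts from $X^0$ and satisfies \eqref{eq:chi}. By upper semicontinuity and Fatou's lemma,
\[ \langle P,X(t')-X(t)\rangle\leq\int_t^{t'}H(\tau,X(\tau),P)\,d\tau \qquad\text{for all } P\in E',\ t\leq t' . \]
Differentiating for $P$ in a countable dense set shows that $X$ is a Lagrangian solution.

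(b) Closedness and \textbf{(S)}-$(ii)$ follow from Proposition \ref{prop:Equiv}-(c) and Fatou's lemma. Statement (a) with a constant curve $Y$ gives \textbf{(S)}-$(i)$. Statement (a) with $\eta=0$ and \eqref{eq:Open} give \textbf{(S)}-$(iv)$. Finally, Lagrangian solutions satisfy $\frac{d}{dt}\|X\|\leq H(t,0,j(X))+L\|X\|$ where $X\neq0$. Those which start in a bounded set therefore remain in a bounded set, and \textbf{(S)}-$(iii)$ follows from \textbf{(F)}-$(i)$.

(c) Let $Y$ be a Lagrangian solution with law $\mu(\cdot)$. Its range is compact, so Lemma \ref{lem:Track} gives $N$-agent solutions $Y^N$ converging uniformly to $Y$. Choose $X^0_N\in E_N$ with law $\mu^N$ such that $(X^0_N,Y^N(s))$ is optimal. Now apply Lemma \ref{lem:Track} to $Y^N$ and $X_N^0$ with $\eps=1/N$. This is allowed because $\Pi_N$ fixes these data.
\end{proof}

\subsection{Generation Theorem}

We now come to the converse, which is the main result of the paper.

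\begin{thm}\label{thm:Gen}
Let $d\geq2$, $p\in(1,\infty)$, and let $\Scal$ satisfy \textbf{\textup{(S)}}. Then there is a multifunction $F$ satisfying \textbf{\textup{(F)}}, with the same constant $L$, such that
\[ \overline{\Scal_s} = \Sol_s(F) \qquad\text{for all } s\in[0,T]. \]
More precisely, each solution is a uniform limit of curves of $\Scal_s$ with the same initial point. If $\tilde F$ is another generator with the same solution sets, then $\tilde F(t,\cdot)=F(t,\cdot)$ for almost every $t$.
\end{thm}

Together with Theorem \ref{thm:Fil}-(b), this makes $F\mapsto\Sol(F)$ a bijection from generators, taken modulo null sets of times, onto closed stable systems. It also contains a relaxation theorem, since no convexity is assumed of $\Scal$. Uniqueness relies on the following lemma, whose proof is in Appendix \ref{app}.

\begin{lem}[Finitely many agents detect the generator]\label{lem:Detect}
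Let $F$ be a generator. Let $\tilde H:[0,T]\times E\times E'\to\R$ be Borel, bounded on bounded sets and upper semicontinuous in $(X,P)$. Suppose that for every $N$, every $N$-agent solution $X(\cdot)$ and every $Q\in E_N$,
\[ \langle Q,\dot X(t)\rangle\leq\tilde H(t,X(t),Q) \]
at almost every time at which the $N$ agents occupy distinct positions. Then $H(t,\cdot,\cdot)\leq\tilde H(t,\cdot,\cdot)$ for almost every $t$.
\end{lem}

The proof of Theorem \ref{thm:Gen} has six steps. In Step 1, we introduce the maximal rates at which the system can increase linear functionals, and compare them along optimal plans. Step 2 shows that these rates can be recovered from any dense set of measures. In Step 3, we use their values at finitely supported measures to define $H$. In Step 4, we prove the one-sided Lipschitz condition, and this is the only place where $d\geq2$ is needed. Step 5 shows that the system can follow any solution of the inclusion to first order, and Step 6 concludes.

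\begin{proof}[Proof (of Theorem \ref{thm:Gen})]
Throughout, $M$ stands for $M_R$, where $R$ is large enough for the ball of radius $R$ about $\delta_0$ to contain a neighbourhood of the measures under consideration.

\paragraph*{Step 1: Rates, and their comparison along optimal plans.}
For $t<T$ and small $h>0$, set
\[ g_h(t,\mu,\phi) := \frac1h\sup\big\{\mu'[\phi]-\mu[\phi] : \mu'\in\Rcal_{t,t+h}(\mu)\big\}, \qquad g := \limsup_{n\to\infty}g_{1/n}. \]
Each $g_h$ is continuous in $t$, so $g$ is Borel in $t$. Until the end of Step 5 we fix $t<T$ and mostly omit it. The map $g(\mu,\cdot)$ is sublinear. By \eqref{eq:Taylor} and \textbf{(S)}-$(iii)$, it is bounded by $M\|\nabla\phi\|_{L^q(\mu)}$, and hence
\begin{equation}\label{eq:gLip}
|g(\mu,\phi)-g(\mu,\psi)|\leq M\|\nabla\phi-\nabla\psi\|_{L^q(\mu)} .
\end{equation}
Let $g^*$ and $g_*$ be the upper and lower semicontinuous envelopes of $g$ with respect to $\mu$.

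Suppose that $X\neq Y$, and that the law of $(X,Y)$ is the \emph{only} optimal plan between $\mu=\Law X$ and $\nu=\Law Y$. With $P:=j(X-Y)$, we claim that
\begin{equation}\label{eq:Key}
g^*(\mu,\phi)-g_*(\nu,\psi)\leq L\|X-Y\|+M\|P-\nabla\phi(X)\|+M\|P-\nabla\psi(Y)\| .
\end{equation}
By the definition of $g$ and of its envelopes, there are $\mu_n\to\mu$, $\nu_n\to\nu$ and $h_n\to0$ such that
\[ g^*(\mu,\phi)-g_*(\nu,\psi)\leq\liminf_{n\to\infty}\big(g_{h_n}(\mu_n,\phi)-g_{h_n}(\nu_n,\psi)\big). \]
Choose $\mu_n'\in\Rcal_{t,t+h_n}(\mu_n)$ which maximises $\mu_n'[\phi]$ up to $h_n^2$. By \textbf{(S)}-$(iv)$, there is $\nu'_n\in\Rcal_{t,t+h_n}(\nu_n)$ with $W_p(\mu_n',\nu_n')\leq e^{Lh_n}W_p(\mu_n,\nu_n)+h_n^2$. By gluing, take $A_n,A_n',B_n',B_n$ with laws $\mu_n,\mu_n',\nu_n',\nu_n$ such that consecutive pairs are optimal. Then
\[ \|A_n'-A_n\|\leq Mh_n, \qquad \|B_n'-B_n\|\leq Mh_n, \qquad \|A_n-B_n\|\to W_p(\mu,\nu). \]
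The laws of $(A_n,B_n)$ are relatively compact in $\Pcal_p(\R^{2d})$ and their cluster points are optimal plans. They thus converge to the law of $(X,Y)$. Setting $P_n:=j(A_n-B_n)$, we deduce that
\[ \|P_n-\nabla\phi(A_n)\|\to\|P-\nabla\phi(X)\|, \qquad \|P_n-\nabla\psi(B_n)\|\to\|P-\nabla\psi(Y)\| . \]
By convexity of the norm,
\[ \langle P_n,(A_n'-A_n)-(B_n'-B_n)\rangle\leq\|A_n'-B_n'\|-\|A_n-B_n\|\leq(e^{Lh_n}-1)W_p(\mu_n,\nu_n)+h_n^2 . \]
On the other hand, \eqref{eq:Taylor} gives
\[ h_n\big(g_{h_n}(\mu_n,\phi)-g_{h_n}(\nu_n,\psi)\big)\leq\langle\nabla\phi(A_n),A_n'-A_n\rangle-\langle\nabla\psi(B_n),B_n'-B_n\rangle+o(h_n). \]
The last three displays imply \eqref{eq:Key}.

\paragraph*{Step 2: Recovering the rates from a dense set.}
We claim that for every dense set $\Acal\subset E$, every $X\in E$ and every $\phi$,
\begin{equation}\label{eq:Dense}
g(\Law X,\phi)\leq\limsup_{\Acal\ni X'\to X}g(\Law X',\phi).
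\end{equation}
Here and below, upper limits are taken over full, rather than punctured, neighbourhoods. If $\nabla\phi(X)=0$, the claim follows from \eqref{eq:gLip}. Otherwise we may assume that $\|\nabla\phi(X)\|=1$, and write $\nabla\phi(X)=j(U)$ with $\|U\|=1$.

For small $\lambda>0$, let $(A,B)$ be an optimal pair with marginals $\mu:=\Law X$ and $\Law(X-\lambda U)$. Then $\|A-B\|\leq\lambda$, and two applications of \eqref{eq:Taylor} give
\[ \langle\nabla\phi(A),A-B\rangle=\E[\phi(X)-\phi(X-\lambda U)]+o(\lambda)=\lambda+o(\lambda). \]
Testing against $(A-B)/\|A-B\|$, we find that the sum of the unit vectors $\nabla\phi(A)$ and $j(A-B)$ has norm tending to $2$. By uniform convexity, $\|j(A-B)-\nabla\phi(A)\|\to0$.

By Lemma \ref{lem:Geo}, we can apply \eqref{eq:Key} to the pair $(A,\frac{A+B}2)$ with $\psi=\phi$. Since $\nabla\phi$ is bounded and Lipschitz, we obtain
\[ g(\mu,\phi)\leq g_*(\nu_\lambda,\phi)+o(1), \qquad\text{where } \nu_\lambda:=\Law\tfrac{A+B}2 . \]
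By \eqref{eq:Open}, $\nu_\lambda$ is the law of some $Y_\lambda$ with $\|Y_\lambda-X\|\leq\lambda$. Taking points of $\Acal$ close enough to $Y_\lambda$ proves \eqref{eq:Dense}.

\paragraph*{Step 3: Construction of the Hamiltonian.}
Let $\Dcal\subset E\times E'$ be the dense set of pairs $(X,P)$ such that $X$ is \emph{simple}, that is takes finitely many values, and $P$ is a function of $X$. For such a pair, choose $\phi$ with $\nabla\phi(X)=P$ and set $H_0(X,P):=g(\Law X,\phi)$. By \eqref{eq:gLip}, this does not depend on the choice of $\phi$, and it is sublinear and $M$-Lipschitz in $P$. We define
\[ H(X,P):=\limsup_{\Dcal\ni(X',P')\to(X,P)}H_0(X',P') \qquad\text{for all }(X,P)\in E\times E' . \]
This function is upper semicontinuous, positively homogeneous in $P$, and bounded by $M\|P\|$. It is invariant under measure-preserving isomorphisms of $\Omega$. By the fact recalled before \eqref{eq:Open} and by semicontinuity, it therefore depends only on the law of $(X,P)$. Using \eqref{eq:Dense} for the set of all simple variables, and then \eqref{eq:gLip}, we get
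\begin{equation}\label{eq:Sandwich}
g(\Law X,\phi)\leq H(X,\nabla\phi(X))\leq g^*(\Law X,\phi).
\end{equation}

Applying \eqref{eq:Dense} at simple variables also shows that \emph{$H$ is unchanged if $X'$ is restricted to any dense set $\Acal$ of simple variables}. We use this twice.

First, fix a simple $Q\in E'$, and let $\Acal$ consist of the simple $X'$ of which $Q$ is a function. For these we have $H_0(X',P')\leq H_0(X',Q)+H_0(X',P'-Q)$, whence
\[ H(X,P)\leq H(X,Q)+H(X,P-Q). \]
This extends to all $Q\in E'$ by upper semicontinuity. Thus $H(t,X,\cdot)$ is the support function of a non-empty closed convex set $F(t,X)$.

Second, let $\Acal$ consist of the elements of the spaces $E_N$ which have $N$ distinct rational values. As $H_0$ is Lipschitz in $P'$, we may take $P'$ rational too. The upper limit then runs over a countable set which is independent of $t$, so $H$ is Borel in $(t,X,P)$. Setting $F(T,\cdot):=\{0\}$, we have verified \textbf{(F)}-$(i)$ and \textbf{(F)}-$(ii)$.

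\paragraph*{Step 4: The one-sided Lipschitz condition.}
Let $X$ take the distinct values $x_1,\dots,x_n$. Let $U$ be a function of $X$ with $\|U\|=1$ and corresponding values $u_1,\dots,u_n$. We say that $U$ is \emph{generic} if $u_i-u_k\notin\R(x_i-x_k)$ for all $i\neq k$. Since $d\geq2$, generic directions are dense among such $U$.

Fix a generic $U$ and $\ell>0$. For $\lambda\in[0,\ell]$, the mutual distances of the points $x_i-\lambda u_i$ are bounded away from zero. If $\lambda<\lambda'$ in $[0,\ell]$ are close enough, then $x_i-\lambda u_i$ is the unique nearest point to $x_i-\lambda'u_i$ among the values of $X-\lambda U$. The law of $(X-\lambda U,X-\lambda'U)$ is then the only optimal plan between its marginals. We apply \eqref{eq:Key}, choosing $\phi$ and $\psi$ so that the last two terms vanish, and sum over a fine subdivision of $[0,\ell]$. This gives
\begin{equation}\label{eq:Chain}
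H_0(X,j(U))\leq H_0(X-\ell U,j(U))+L\ell .
\end{equation}

Now let $X\neq Y$ be arbitrary, and put $\ell:=\|X-Y\|$ and $P:=j(X-Y)$. Since $H_0$ is Lipschitz in its second variable, there are simple $X_n\to X$ and generic $U_n\to(X-Y)/\ell$ such that $H_0(X_n,j(U_n))\to H(X,P)$. As $X_n-\ell U_n\to Y$, passing to the limit in \eqref{eq:Chain} yields \textbf{(F)}-$(iii)$.

\paragraph*{Step 5: Following a solution to first order.}
Let $\nu(\cdot)\in\Sol_s(F)$ be driven by $v$. This curve is Lipschitz by Proposition \ref{prop:Equiv}. Call $t \in (s,T)$ \emph{good} if $v(t)\in V(t,\nu(t))$ and \eqref{eq:Tangent} holds for $\nu(\cdot)$ at $t$. We claim that for every good $t$ and every $\mu\in\Pcal_p(\R^d)$, with $\ell:=W_p(\mu,\nu(t))$,
\begin{equation}\label{eq:Dini}
\liminf_{h\downarrow0}\frac1h\Big(\dist\big(\nu(t+h),\Rcal_{t,t+h}(\mu)\big)^2-\ell^2\Big)\leq2L\ell^2 .
\end{equation}
This is clear if $\ell=0$. Otherwise, the difficulty is that trajectories from $\mu$ may split mass in a way that $g$ does not see. We therefore steer an interior point of a geodesic from $\mu$ to $\nu(t)$, and let $\mu$ follow it.

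Let $(X,Y)$ be an optimal pair with marginals $\mu$ and $\nu(t)$, and set
\[ P:=j(Y-X),\qquad A:=\tfrac23X+\tfrac13Y,\qquad B:=\tfrac13X+\tfrac23Y,\qquad c:=\langle P,v(t,Y)\rangle . \]
Given $\eps>0$, Lemma \ref{lem:Geo} provides $\phi$ and $\psi$ with $\|P-\nabla\phi(B)\|\leq\eps$ and $\|P-\nabla\psi(A)\|\leq\eps$. Using in turn \textbf{(F)}-$(iii)$, \eqref{eq:Sandwich}, and \eqref{eq:Key} for the pair $(B,A)$, we find
\begin{align*}
c\leq H(Y,P)\leq H(B,P)+\tfrac13L\ell &\leq g^*(\Law B,\phi)+\tfrac13L\ell+M\eps\\
&\leq g(\Law A,\psi)+\tfrac23L\ell+3M\eps .
\end{align*}
Along a sequence $h\to0$, choose $\alpha_h\in\Rcal_{t,t+h}(\Law A)$ which realise the rate $g(\Law A,\psi)$. By \eqref{eq:Open}, we can write $\alpha_h=\Law A_h$ with $\|A_h-A\|\leq Mh+h^2$. Then \eqref{eq:Taylor} gives
\[ \langle P,A_h-A\rangle\geq h\big(c-\tfrac23L\ell-4M\eps\big)-o(h). \]
By \eqref{eq:Tangent} and the differentiability of the norm at $Y-A$,
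\[ W_p(\alpha_h,\nu(t+h))\leq\|Y+hv(t,Y)-A_h\|+o(h)\leq\tfrac23\ell(1+Lh)+4M\eps h+o(h). \]
Besides, $\dist(\alpha_h,\Rcal_{t,t+h}(\mu))\leq\frac13\ell e^{Lh}$ by \textbf{(S)}-$(iv)$. Adding these two bounds proves \eqref{eq:Dini}, since $\eps$ is arbitrary.

\paragraph*{Step 6: Identification of the trajectories, and uniqueness.}
Let $\sigma\in\Scal_s$. The function $t\mapsto\sigma(t)[\phi]$ is Lipschitz. Wherever its derivative exists, it is at most $g(t,\sigma(t),\phi)$, hence at most $\Hcal(t,\sigma(t),\nabla\phi)$ by \eqref{eq:Sandwich}. Proposition \ref{prop:Equiv} and Theorem \ref{thm:Fil}-(b) give $\overline{\Scal_s}\subset\Sol_s(F)$.

Conversely, let $\nu(\cdot)\in\Sol_s(F)$ and $t_1\in(s,T]$. The set
\[ \Ccal:=\big\{(t,\mu): t\in[s,t_1],\ \mu\in\overline{\Rcal_{s,t}(\nu(s))}\big\} \]
is closed and bounded, and it is forward invariant up to time $t_1$ by \textbf{(S)}-$(ii)$ and $(iv)$. Since $\nu(\cdot)$ is Lipschitz, there is $C>0$ such that $e^{-2Lt}W_p^2(\mu,\nu(t))$ increases by at most $C(t'-t)$ between any two points of $\Ccal$ with $W_p(\mu,\mu')\leq M(t'-t)$. Let $O\subset\R$ be an open set of measure at most $\eps$ which contains all times of $[s,T]$ that are not good. Set
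\[ \Lambda(t,\mu):=e^{-2Lt}W_p^2(\mu,\nu(t))-\eps(t-s)-C\Lcal^1(O\cap[s,t]), \]
and order $\Ccal$ by declaring that $(t,\mu)\preceq(t',\mu')$ when
\[ W_p(\mu,\mu')\leq M(t'-t) \qquad\text{and}\qquad \Lambda(t',\mu')\leq\Lambda(t,\mu). \]
Every chain is a Cauchy net, and its limit is an upper bound. By Zorn's lemma there is a maximal element $(t,\mu)\succeq(s,\nu(s))$.

Suppose that $t<t_1$. If $t\in O$, any point of $\Rcal_{t,t+h}(\mu)$ with $h$ small gives a larger element. If $t\notin O$, then \eqref{eq:Dini} gives one. Thus $t=t_1$, and $e^{-2Lt_1}W_p^2(\mu,\nu(t_1))\leq(T+C)\eps$. Letting $\eps\to0$, we obtain $\nu(t_1)\in\overline{\Rcal_{s,t_1}(\nu(s))}$.

The same holds on each interval of any subdivision of $[s,T]$. By \textbf{(S)}-$(iv)$ and concatenation, we can thus build $\sigma\in\Scal_s$ which starts from $\nu(s)$ and is as close as we wish to $\nu(\cdot)$ at the nodes. These curves are equi-Lipschitz, so refining the subdivision gives uniform convergence to $\nu(\cdot)$.

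Finally, let $\tilde F$ have the same solution sets as $F$, and let $X(\cdot)$ be an $N$-agent solution for $F$. Near a time at which the agents are distinct, any $Q\in E_N$ equals $\nabla\phi(X(t))$ for a fixed $\phi$. Proposition \ref{prop:Equiv}-(c) for $\tilde F$ then shows that its Hamiltonian $\tilde H$ satisfies the assumption of Lemma \ref{lem:Detect}. Hence $H\leq\tilde H$ for almost every $t$, and equality follows by symmetry.
\end{proof}

\begin{rmk}[On the assumptions]\label{rmk:Sharp}
By Lemma \ref{lem:Track}, every generator admits a solution made of Dirac masses. For $d=1$, the quantile semigroup of the introduction is a closed stable system without such a trajectory, so Theorem \ref{thm:Gen} fails. For any $d$, the heat semigroup satisfies \textbf{\textup{(S)}} except for $(iii)$, and it has no such trajectory either.
\end{rmk}

\begin{cor}[Convergence of value functions]\label{cor:Value}
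In the setting of Theorem \ref{thm:Gen}, let $\varphi:\Pcal_p(\R^d)\to\R$ be uniformly continuous on bounded sets. Let $\Vcal(\mu)$ be the infimum of $\varphi$ over $\Rcal_{0,T}(\mu)$. For an empirical measure $\mu^N$ of $N$ points, let $\Vcal_N(\mu^N)$ be the infimum of $\varphi(\Law X(T))$ over the $N$-agent solutions with $\Law X(0)=\mu^N$. If $W_p(\mu^N,\mu)\to0$, then $\Vcal_N(\mu^N)\to\Vcal(\mu)$.
\end{cor}

\begin{proof}
Theorem \ref{thm:Fil}-(c) gives $\limsup\Vcal_N(\mu^N)\leq\Vcal(\mu)$. Theorem \ref{thm:Gen} gives $\Vcal_N(\mu^N)\geq\Vcal(\mu^N)$, and $\Vcal$ is continuous by \eqref{eq:Fil}.
\end{proof}

\subsection{Necessity of spatial regularity}

The admissible fields of a generator may be merely measurable, as they are under pointwise constraints. We now characterise the systems which enjoy a one-sided version of the spatial regularity assumed in \cite{BF}.

\begin{thm}\label{thm:Split}
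Let $d\geq1$, $p\in(1,\infty)$, and let $F$ satisfy \textbf{\textup{(F)}}. The following are equivalent.
\begin{enumerate}
\item[\textnormal{(a)}] Along every solution which starts from a finitely supported measure, the cardinality of the support is non-increasing.
\item[\textnormal{(b)}] For every solution and all $t\leq t'$, the measure $\mu(t')$ is the image of $\mu(t)$ under an $e^{L(t'-t)}$-Lipschitz map.
\item[\textnormal{(c)}] For almost every $t$, all $\mu \in \Pcal_p(\R^d)$ and all $v\in V(t,\mu)$,
\[ (v(x)-v(y))\cdot(x-y)\leq L|x-y|^2 \qquad\text{for $\mu\otimes\mu$-almost every }(x,y). \]
\end{enumerate}
\end{thm}

\begin{proof}
Assume (c), and lift a solution by Theorem \ref{thm:Sup}. By Fubini's theorem and Gr\"onwall's lemma,
\[ |X(t',\omega)-X(t',\omega')|\leq e^{L(t'-t)}|X(t,\omega)-X(t,\omega')| \]
for almost every $(\omega,\omega')$. The support of the law of $(X(t),X(t'))$ is thus a Lipschitz graph, which gives (b). Clearly (b) implies (a).

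Assume (a), and consider $\Delta:=\{x_i=x_k\}\subset E_N$. No $N$-agent solution can leave $\Delta$, since the number of distinct positions would increase just after it left. Let $X(\cdot)$ be an $N$-agent solution, and track it by Lemma \ref{lem:Track} from the point of $\Delta$ nearest to $X(t)$. This gives
\[ \dist(X(t'),\Delta)\leq e^{L(t'-t)}\dist(X(t),\Delta) \qquad\text{for } t' \geq t. \]
The distance to $\Delta$ is a constant multiple of $|x_i-x_k|$. Hence $\dot X(t)\in C(X(t))$ almost everywhere, where $C(X)$ is the closed convex set of all $Z\in E$ such that
\[ (Z(\omega)-Z(\omega'))\cdot\frac{X(\omega)-X(\omega')}{|X(\omega)-X(\omega')|}\leq L|X(\omega)-X(\omega')| \]
almost everywhere on $\{X(\omega)\neq X(\omega')\}$.

Integrating this inequality over measurable sets shows that the graph of $C$ is sequentially closed under strong convergence of $X$ and weak convergence of $Z$. Let $m$ be a continuous function such that $m(\|X\|)$ bounds $F(t,X)$. The support function $\tilde H(X,P)$ of $C(X)\cap\{\|Z\|\leq m(\|X\|)\}$ is then upper semicontinuous. Lemma \ref{lem:Detect} yields $F(t,X)\subset C(X)$ for almost every $t$ and all $X$, which implies (c).
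\end{proof}

Condition (a) holds in particular when solutions are unique, by Lemma \ref{lem:Track} with $\Gcal$ generated by the initial datum.

\section{The Case of the Distance $W_1$}\label{sec:W1}

For $p=1$, a Lipschitz curve need not transport mass at all. For instance, $\mu\mapsto e^{-t}\mu+(1-e^{-t})\delta_0$ satisfies \textbf{(S)}. We therefore measure speed in the distance $W_\infty$.

\subsection{Deterministic flows}

As in \cite{BF}, we work on the set $\Pcal_c(\R^d)$ of compactly supported measures, with constants that depend on the supports. We write $B(x,R)$ for closed balls.

\begin{hyp}[\textbf{D}]
The maps $S_{s,t}:\Pcal_c(\R^d)\to\Pcal_c(\R^d)$ satisfy $S_{t,t'}\circ S_{s,t}=S_{s,t'}$ for $0\leq s\leq t\leq t'\leq T$. For every $R>0$, there are $M_R,L_R\geq0$ such that for all $s \leq t$ and $\mu,\nu\in\Pcal(B(0,R))$,
\[ W_\infty(S_{s,t}\mu,\mu)\leq M_R(t-s), \qquad W_1(S_{s,t}\mu,S_{s,t}\nu)\leq e^{L_R(t-s)}W_1(\mu,\nu). \]
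\end{hyp}

\begin{thm}\label{thm:W1}
Let $d\geq2$ and assume \textbf{\textup{(D)}}. Then there are maps $\Phi^\mu_{s,t}:\supp\mu\to\R^d$, Lipschitz in $t$, such that $\Phi^\mu_{s,s}=\Id$ and $S_{s,t}\mu=(\Phi^\mu_{s,t})_\#\mu$. For $\mu,\nu\in\Pcal(B(0,R))$, the map $\Phi^\mu_{s,t}$ is $e^{L_R(t-s)}$-Lipschitz, and every $\gamma\in\Gamma(\mu,\nu)$ satisfies
\begin{equation}\label{eq:AllPlans}
\int\big|\Phi^\mu_{s,t}(x)-\Phi^\nu_{s,t}(y)\big|\,d\gamma(x,y)\leq e^{L_R(t-s)}\int|x-y|\,d\gamma(x,y).
\end{equation}
\end{thm}

The quantile semigroup shows again that this is false for $d=1$. Step 2 in the proof of Theorem \ref{thm:Gen} used uniform convexity and is no longer available, so we argue differently. In Step 1, we exchange two atoms of equal mass in order to compare their velocities. In Step 2, we bound the growth of a splitting atom by testing against a well-chosen cloud of equal atoms. Step 3 constructs the maps.

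\begin{proof}[Proof (of Theorem \ref{thm:W1})]
Write $\nn(z):=z/|z|$ and $\nn(0):=0$. In Steps 1 and 2, $M$ and $L$ are the constants of a ball containing a neighbourhood of all the supports involved.

We use the following \emph{localisation property}. Suppose that two probability measures are carried by finitely many balls of radius $r$ at mutual distances greater than $2r$, and that they give the same mass to each ball. Then optimal plans between them move no mass from one ball to another. Indeed, the part of a plan which does so has marginals with equal masses in each ball, and can be replaced by a strictly cheaper plan within the balls.

\paragraph*{Step 1: Exchanging two atoms.}
Fix $t<T$ and an ultrafilter on $(0,1)$ converging to $0$. Let $\nu=\sum m_i\delta_{z_i}$ have finitely many distinct atoms. For small $h$, the measure $S_{t,t+h}\nu$ has mass $m_i$ in $B(z_i,Mh)$. Write the barycentre of this part as $z_i+hb_i^h$, and let $b_i$ be the limit of $b_i^h$ along the ultrafilter. Then $|b_i|\leq M$. We claim that
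\begin{equation}\label{eq:Swap}
\nn(z_i-z_k)\cdot(b_i-b_k)\leq L|z_i-z_k| \qquad\text{whenever } m_i=m_k .
\end{equation}

Let $i\neq k$ and $m_i=m_k$. Move atom $i$ to $z_i-\lambda e'$, where $|e'|=1$, along a segment which meets no other atom. Denote by primes the velocities attached to the new measure. If $\lambda$ is small, localisation and Jensen's inequality give
\[ \big|\lambda e'+h(b_i^h-b_i'^h)\big|+h\big|b_k^h-b_k'^h\big|\leq e^{Lh}\lambda \]
for small $h$, and therefore
\[ e'\cdot(b_i-b_i')+|b_k-b_k'|\leq L\lambda . \]
By subdividing the segment, the last inequality holds without smallness of $\lambda$.

Fix $e:=\nn(z_i-z_k)$, and follow the quantity $G:=e\cdot(b_i-b_k)$ as the two atoms are moved. We have shown that $G$ decreases by at most $L\lambda+2M|e-e'|$ when atom $i$ moves by $-\lambda e'$. The same holds when atom $k$ moves by $\lambda e'$. Since $d\geq2$, we can choose $w,w'$ off the line through $z_i$ and $z_k$, close to their midpoint and symmetric about it. Move atom $i$ to $w$, then atom $k$ to $w'$ and on to $z_i$, and finally atom $i$ to $z_k$. None of these four moves meets another atom. The final measure is $\nu$ with two labels exchanged, so $G$ has changed sign. Letting $w$ and $w'$ tend to the midpoint gives $2G\leq2L|z_i-z_k|$, which is \eqref{eq:Swap}.

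\paragraph*{Step 2: Atoms do not split.}
Let $\mu(t):=S_{s,t}\big(\sum_kw_k\delta_{x_k}\big)$, with finitely many distinct $x_k$ and $w_k>0$. Choose $r\in(0,1]$ with $10r\leq|x_k-x_l|$ for $k\neq l$, and set $B_k:=B(x_k,2r)$. On some interval $[s,s+\tau]$, the measure $\mu(t)$ has mass $w_k$ in $B(x_k,r)$. On that interval, define the Lipschitz function
\[ D(t):=\min\Big\{W_1\Big(\mu(t),\sum_kw_k\delta_{a_k}\Big):a_k\in B_k\Big\}. \]
We show that $D'\leq LD$ almost everywhere. The curve $\mu(\cdot)$ is Lipschitz for $W_2$. It thus suffices to consider a time $t$ at which $D$ is differentiable and \eqref{eq:Tangent} holds with $p=2$, for some Borel field $v\in L^2(\R^d,\R^d;\mu)$. Here $\mu:=\mu(t)$.

\smallskip
\emph{An upper bound for $D'(t)$.} Take minimisers $a_k$. By localisation and projection, we may assume that $a_k\in B(x_k,r)$. Set $a(x):=a_k$ on $B_k$ and $P(x):=\nn(x-a(x))$, so that $D(t)=\int|x-a(x)|\,d\mu$. Let $\lambda_k$ be the image under $P$ of the restriction of $\mu$ to $B_k\setminus\{a_k\}$, and put
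\[ c_k:=\int e\,d\lambda_k(e), \qquad \kappa:=\mu(\{P\neq0\}). \]
Minimality of $a_k$ gives $|c_k|\leq\mu(\{a_k\})$. Using the competitors $a_k+hv(a_k)$ at time $t+h$, we obtain
\begin{equation}\label{eq:Dprime}
D'(t)\leq\Theta:=\int P\cdot v\,d\mu-\sum_kc_k\cdot v(a_k).
\end{equation}

\emph{The comparison measures.} For large $n$, set $\rho:=1/n$ and
\[ \nu_n:=\sum_k\Big(\frac1n\sum_{i\in O_k}\delta_{a_k+\rho e_i}+\frac1n\sum_{i\in I_k}\delta_{a_k-\rho^2e_i}+\beta_k\delta_{a_k}\Big). \]
Here the $e_i$ are distinct unit vectors, the index sets are finite and disjoint, $I_k\neq\emptyset$, and $\beta_k\geq0$ is such that $\nu_n(B_k)=w_k$. These data depend on $n$, and are chosen so that, narrowly,
\[ \frac1n\sum_{i\in O_k}\delta_{e_i}\to\lambda_k \qquad\text{and}\qquad \frac1n\sum_{i\in I_k}\delta_{e_i}\to|c_k|\,\delta_{-\nn(c_k)} . \]
This is possible because $|c_k|\leq\mu(\{a_k\})$. We call the atoms indexed by the sets $O_k$ \emph{outer}. Let $\zeta$ be equal to $e_i$ at the atom with index $i$, and to $0$ at the points $a_k$.

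Let $b_i$ be the velocities of Step 1 for $\nu_n$, and let $\bar b_k$ be their average over $I_k$. For $i\in O_k$ and $i'\in I_k$, we have $\nn(\rho e_i+\rho^2e_{i'})=e_i+O(\rho)$. Hence \eqref{eq:Swap} gives $e_i\cdot(b_i-\bar b_k)\leq O(\rho)$. It follows that
\[ \frac1n\sum_{i\in O_k}e_i\cdot b_i\leq c_k\cdot\bar b_k+o(1), \qquad \frac1n\sum_{i\in I_k}e_i\cdot b_i=-c_k\cdot\bar b_k+o(1), \]
and so
\begin{equation}\label{eq:Cancel}
\limsup_{n\to\infty}\frac1n\sum_ie_i\cdot b_i\leq0 .
\end{equation}

\emph{Differentiating the stability estimate.} Fix $n$. For small $h$, take $X_h$ with law $\mu$ and $Z_h'$ with law $S_{t,t+h}\nu_n$ such that $(X_h+hv(X_h),Z'_h)$ is optimal for $W_1$. Let $Z_h$ be the atom of $\nu_n$ within distance $Mh$ of $Z_h'$. It has law $\nu_n$. By convexity, \eqref{eq:Tangent} and \textbf{(D)},
\[ \E|X_h-Z_h|+\E\big[\nn(X_h-Z_h)\cdot\big(hv(X_h)-(Z_h'-Z_h)\big)\big]\leq(1+Lh)W_1(\mu,\nu_n)+o(h). \]
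The first term is at least $W_1(\mu,\nu_n)$, and $\E[\zeta(Z_h)\cdot(Z'_h-Z_h)]=\frac hn\sum_ie_i\cdot b_i^h$. The laws of $(X_h,Z_h)$ have densities with respect to $\mu\otimes\nu_n$ which are bounded uniformly in $h$. Along the ultrafilter they converge weakly-$*$, and the limit is an optimal plan. We obtain an optimal pair $(X,Z)$ with marginals $\mu$ and $\nu_n$ such that
\begin{equation}\label{eq:Key1}
\E[\nn(X-Z)\cdot v(X)]\leq LW_1(\mu,\nu_n)+\frac1n\sum_ie_i\cdot b_i+M\,\E|\nn(X-Z)-\zeta(Z)| .
\end{equation}

\emph{The limit $n\to\infty$.} Rescaling by $1/\rho$ about each $a_k$ shows that $W_1(\nu_n,(a+\rho P)_\#\mu)=o(\rho)$. Therefore
\[ W_1(\mu,\nu_n)\leq\int|x-a(x)-\rho P(x)|\,d\mu+o(\rho)=D(t)-\kappa\rho+o(\rho). \]
By localisation $a(Z)=a(X)$, so that
\[ W_1(\mu,\nu_n)\geq\E[P(X)\cdot(X-Z)]\geq D(t)-\rho\,\E\big[P(X)\cdot\zeta(Z)\,;\,Z\text{ outer}\big]-\rho^2 . \]
Since $\Prob(Z\text{ outer})\to\kappa$, these two bounds give $\E[1-P(X)\cdot\zeta(Z)\,;\,Z\text{ outer}]\to0$. As $\Prob(X\neq a(X))=\kappa$, the events $\{Z\text{ outer}\}$ and $\{X\neq a(X)\}$ differ by a set of vanishing probability.

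On their intersection, both $\zeta(Z)-P(X)$ and $\nn(X-Z)-P(X)$ tend to zero in probability. Outside their union, $X=a(Z)$ and $\nn(X-Z)=\zeta(Z)$. The last term of \eqref{eq:Key1} thus tends to zero. Moreover, $v(X)$ has a fixed integrable law and $\frac1n\sum_{I_k}e_i\to-c_k$, so the left-hand side of \eqref{eq:Key1} tends to $\Theta$. With \eqref{eq:Dprime} and \eqref{eq:Cancel}, we conclude that $D'(t)\leq LD(t)$.

Since $D(s)=0$, the function $D$ vanishes on $[s,s+\tau]$. The cardinality of the support is lower semicontinuous, so the argument can be restarted at the end of any interval on which this cardinality is bounded. It is therefore non-increasing and right-continuous on $[s,T]$.

\paragraph*{Step 3: Construction of the maps.}
For $x\in B(0,R)^N$, let $\mu_x:=\frac1N\sum\delta_{x_i}$. The curve $t\mapsto S_{s,t}\mu_x$ is Lipschitz for $W_\infty$, with a constant which depends only on $R$. By Step 2, $[s,T]$ splits into finitely many intervals, closed on the left, on which its atoms keep their masses and follow disjoint paths. Hence there is exactly one continuous curve $t\mapsto\Psi_t(x)\in(\R^d)^N$ which starts from $x$ and has empirical measure $S_{s,t}\mu_x$. Its coordinates are Lipschitz with the same constant.

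By uniqueness, $\Psi_t$ commutes with permutations and with repetition of coordinates. By uniqueness and the Ascoli--Arzel\`a theorem, it is continuous in $x$. Equip $(\R^d)^N \simeq E_N$ with the norm of $L^1(\Omega,\R^d)$, and let $K:=e^{L_R(t-s)}$. For $y$ close enough to $x$, the point $\Psi_t(x)_i$ is the nearest to $\Psi_t(y)_i$ among the coordinates of $\Psi_t(x)$, for every $i$. Thus
\[ \|\Psi_t(y)-\Psi_t(x)\|_{L^1}=W_1(S_{s,t}\mu_y,S_{s,t}\mu_x)\leq K\|y-x\|_{L^1}. \]
Since $B(0,R)^N$ is convex, $\Psi_t$ is $K$-Lipschitz. Taking for $y$ a transposition of $x$ gives $|\Psi_t(x)_i-\Psi_t(x)_k|\leq K|x_i-x_k|$.

By density, $\Psi_t$ extends to a $K$-Lipschitz map on $L^1(\Omega,B(0,R))$, with $\Law\Psi_t(X)=S_{s,t}(\Law X)$. The two-point inequality and the Lipschitz bound in time pass to the limit almost surely. Hence $\Psi_t(X)=\Phi(X)$ for a $K$-Lipschitz map $\Phi$ on the support of $\mu=\Law X$. This map depends only on $\mu$: if $X'$ has the same law, then $\Pi_NX$ and $\Pi_NX'$ differ by $o(1)$ after a permutation. We set $\Phi^\mu_{s,t}:=\Phi$, and \eqref{eq:AllPlans} is the Lipschitz bound for $\Psi_t$.
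\end{proof}

\subsection{A stable control system which is not a mean-field limit}

For set-valued systems, the restriction $p>1$ in Section \ref{sec:Main} cannot be lifted, even with finite speed of propagation. In the example below, agents which stop in a spread-out configuration allow the others to move faster.

\begin{prop}\label{prop:Counter}
For every $d\geq1$, there is a system $\Scal$ satisfying \textbf{\textup{(S)}} with $p=1$ and $L=0$, whose curves are $2$-Lipschitz for $W_\infty$, and which has the following property. Some compactly supported curve of $\Scal_0$ is not a uniform limit of curves of $\overline{\Scal_0}$ that are finitely supported at all times.
\end{prop}

\begin{proof}
Call a curve on $[s,s']$ \emph{elementary} if it is the law of a process $X$ with Lipschitz paths for which there is a random time $\theta\in[s,\infty]$ such that
\[ X\text{ is constant after }\theta, \qquad \Prob\big(\theta\leq s',\,X(\theta)\in\cdot\,\big)\leq\Lcal^d, \qquad |\dot X(t)|\leq1+a(t), \]
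where $a(t):=\Prob(\theta\leq t)$. Restrictions of elementary curves are elementary. Let $\Scal_s$ consist of the finite concatenations of elementary curves in $\Pcal_1(\R^d)$. Only \textbf{(S)}-$(iv)$ needs a proof, and it suffices to follow one elementary curve.

Let $Y(s)$ be optimally coupled with $X(s)$, and let $\eps>0$. Before $\theta$, let $\dot Y=\frac{1+a'}{1+a}\dot X$. After $\theta$, let $Y$ go straight to $X(\theta)$ at unit speed and stay there. Here $a'(t):=\Prob(\theta'\leq t)$, with
\[ \theta':=\theta+|Y(\theta)-X(\theta)|+\eps \]
if $\theta\leq s'$, and $\theta':=\infty$ otherwise. Thanks to the delay $\eps$, this defines $Y$ recursively on successive intervals of length $\eps$. The pair $(Y,\theta')$ defines an elementary curve. Before $\theta$ we have $|\dot X-\dot Y|\leq a-a'$, so
\[ \frac d{dt}\E|X-Y|\leq a(t)-a'(t)-\Prob(\theta\leq t<\theta'-\eps)=\Prob(\theta'-\eps\leq t<\theta'). \]
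The integral of the right-hand side is at most $\eps$, which proves \textbf{(S)}-$(iv)$.

Suppose now that $\sigma_n\in\Scal_0$ converge to a curve $\sigma$ which is finitely supported at all times. The $W_\infty$-speed of $\sigma_n$ is at most $1+a_n(t)$, where $a_n(t)$ is the mass of a measure dominated by both $\sigma_n(t)$ and $\Lcal^d$. For every open $U\supset\supp\sigma(t)$, we have $a_n(t)\leq\Lcal^d(U)+\sigma_n(t)(U^c)$. Hence $a_n(t)\to0$. By lower semicontinuity of $W_\infty$, the curve $\sigma$ is $1$-Lipschitz for $W_\infty$, and so is every limit of such curves. However, with $\mathrm e_1$ the first coordinate vector, the curve
\[ t\mapsto\tfrac12\Lcal^d|_{[-1,0]^d}+\tfrac12\delta_{\frac32t\mathrm e_1} \]
is elementary, and its $W_\infty$-distance from its initial point at time $t$ is $\frac32t$.
\end{proof}

\appendix
\section{Proofs of Lemmas \ref{lem:Geo}, \ref{lem:Jensen}, \ref{lem:Detect} and Proposition \ref{prop:Equiv}}\label{app}

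\begin{proof}[Proof (of Lemma \ref{lem:Geo})]
By \cite[Lemma 7.2.1 and Theorem 7.2.2]{AGS}, the optimal plan between an interior point of a geodesic and any other of its points is unique, and is induced by a map from the interior point. This gives the first claim. It also shows that $j(Y-X)=\xi(X_\theta)$ for some $\xi\in L^q(\R^d,\R^d;\mu)$, where $\mu:=\Law X_\theta$.

Let $w\in L^p(\R^d,\R^d;\mu)$ annihilate all gradients of test functions. The constant curve $\mu$ solves the continuity equation driven by $w$, so \eqref{eq:Tangent} gives $W_p(\mu,(\Id+hw)_\#\mu)=o(|h|)$. As $(X_\theta,Y)$ is optimal,
\[ \|Y-X_\theta-hw(X_\theta)\|\geq\|Y-X_\theta\|-o(|h|) \]
for both signs of $h$. Thus $\int\xi\cdot w\,d\mu=0$, and the Hahn--Banach theorem gives the second claim.
\end{proof}

\begin{proof}[Proof (of Lemma \ref{lem:Jensen})]
Let $U$ generate $\Gcal$, write $X=x(U)$, and let $P\in E'$. Realise on $\Omega$ a sequence $(U',P_1,P_2,\dots)$ such that each $(U',P_i)$ has the law of $(U,P)$, and the $P_i$ are conditionally independent given $U'$. By law invariance and convexity,
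\[ H\Big(t,x(U'),\frac1n\sum_{i\leq n}P_i\Big)\leq H(t,X,P). \]
The averages converge in $E'$ to $\E[P_1|U']$. Hence $H(t,X,\E[P|\Gcal])\leq H(t,X,P)$.

For $Z\in F(t,X)$, we deduce that $\langle P,\E[Z|\Gcal]\rangle=\langle\E[P|\Gcal],Z\rangle\leq H(t,X,P)$, which is the first claim. If $v$ satisfies the inequalities of the second claim, then
\[ \langle P,v(X)\rangle=\langle\E[P|X],v(X)\rangle\leq H(t,X,\E[P|X])\leq H(t,X,P), \]
so $v(X)\in F(t,X)$. The converse is immediate.
\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:Equiv})]
Theorem \ref{thm:Sup} and \textbf{(F)}-$(i)$ show that (a) implies (b). The chain rule, justified by \eqref{eq:Taylor}, shows that (b) implies (c).

Assume (c), and let $\mathbf m:=dt\otimes\mu(t)$. On $C_c((s,T)\times\R^d,\R^d)$, consider the sublinear functional
\[ \mathbf H(\xi):=\int_s^T\Hcal(t,\mu(t),\xi(t,\cdot))\,dt . \]
The integrand is Borel, as one sees by using a Borel realisation of $\mu(\cdot)$, and $|\mathbf H(\xi)|\leq C\|\xi\|_{L^q(\mathbf m)}$. Given $f\in C_c^\infty((s,T)\times\R^d)$, apply (c) to $f(t_i,\cdot)$ on the intervals $[t_i,t_{i+1}]$ of a subdivision and sum. As the mesh tends to zero, we obtain
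\[ -\int\partial_tf\,d\mathbf m\leq\mathbf H(\nabla_xf). \]

By the Hahn--Banach theorem, the linear form $\nabla_xf\mapsto-\int\partial_tf\,d\mathbf m$ has an extension dominated by $\mathbf H$. This extension is represented by some $v\in L^p(\mathbf m)$, and $\mu(\cdot)$ solves the continuity equation driven by $v$. Now test the domination with $\xi(t,x)=\alpha(t)\zeta(x)$, where $\alpha\geq0$ and $\zeta$ ranges over a countable uniformly dense subset of $C_c(\R^d,\R^d)$. For almost every $t$, we get $\int v(t)\cdot\zeta\,d\mu(t)\leq\Hcal(t,\mu(t),\zeta)$ for these $\zeta$, and then for all $\zeta\in L^q(\R^d,\R^d;\mu(t))$ by density. Lemma \ref{lem:Jensen} gives $v(t)\in V(t,\mu(t))$.
\end{proof}

\begin{proof}[Proof (of Lemma \ref{lem:Detect})]
Consider the countably many triples $(X^0,Q,\rho)$ in which $\rho>0$ is rational, $X^0$ and $Q$ are rational points of some $E_N$, and $X^0$ has $N$ distinct values. For each of them, set
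\[ a(t):=\inf_{\|X-X^0\|\leq\rho}H(t,X,Q), \qquad b(t):=\sup_{\|X-X^0\|\leq\rho}\tilde H(t,X,Q). \]
These bounded functions are Lebesgue measurable by the measurable projection theorem.

By Lemma \ref{lem:Jensen}, the set $\{Z\in F(t,X)\cap E_N:\langle Q,Z\rangle\geq a(t)\}$ is non-empty for $X\in E_N$ with $\|X-X^0\|\leq\rho$. For any initial time $s<T$, Theorem \ref{thm:Exist} gives a local solution of the corresponding inclusion which starts from $X^0$. Lemma \ref{lem:Track} extends it to an $N$-agent solution on $[s,T]$. For a length of time which is independent of $s$, this solution stays in the ball and its agents remain distinct. On that interval,
\[ a(t)\leq\langle Q,\dot X(t)\rangle\leq b(t) \qquad\text{almost everywhere.} \]
Hence, outside a single null set of times, $a(t)\leq b(t)$ for all triples.

Fix such a time $t$, and let $X\in E$ and $P\neq0$. Write $P=\|P\|j(U)$ with $\|U\|=1$, and let $\eps>0$. If $Y$ is close to $X-\eps U$, then $\|P\|j(X-Y)$ is close to $P$. By \textbf{(F)}-$(iii)$ and the Lipschitz continuity of $H$ in its last variable,
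\[ H(t,Y,Q)\geq H(t,X,P)-(1+L\|P\|)\eps \]
for all $(Y,Q)$ in some neighbourhood of $(X-\eps U,P)$, whose diameter we take to be at most $\eps$. This neighbourhood contains $\{\|Y-X^0\|\leq\rho\}\times\{Q\}$ for one of our triples. It therefore contains a point at which $\tilde H(t,\cdot,\cdot)\geq H(t,X,P)-(2+L\|P\|)\eps$. Letting $\eps\to0$ and using upper semicontinuity, we get $\tilde H(t,X,P)\geq H(t,X,P)$. The case $P=0$ follows by letting $P\to0$.
\end{proof}

\end{document}
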